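# The cost of equality-free reports in order-sorted first-order logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when distributed agents lose non-elementarily by keeping equality out of their reports. The agents hold finite sets of equality-free order-sorted clauses over a common sort hierarchy, with sort predicates confined to the sort module. A report is an interpolant in the signature of a link. A report of length $n$ that uses equality can always be replaced by an equality-free one, and we prove a dichotomy for the worst-case length of the shortest replacement. For every finite link signature it is either a tower of twos of height $\Theta(n)$ or at most fourfold exponential in a polynomial of $n$. A polynomial-time test on the signature tells which case holds, and four exponentials are attained. The tower occurs even for one binary predicate together with a binary function symbol on an unrelated sort, although over this signature every sentence with an equality-free equivalent has one of linear length.

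## 1 Introduction

In distributed theorem proving [1, 12], each agent holds part of a theory and passes consequences to its neighbors in the language they share. Kim [13] gives a report procedure of this kind for order-sorted first-order logic (OSFOL), under an assumption on the Skolem terms that arise. It removes private function symbols by a restricted form of McCune's un-Skolemization [15] which, unlike McCune's, introduces no equations. All its reports are therefore equality-free. We ask how far any procedure with this feature can be from the shortest reports.

The existence of reports is well understood. Equality-free first-order implications have equality-free interpolants, and finer results control the occurrences of equality [3, 16]. The length of an interpolant has no computable bound in terms of the two given formulae [6]. Neither fact compares the lengths of interpolants with and without equality for the same pair. The closest work that we know is that of Casanovas, Dellunde and Jansana [2], who characterize the sentences that have an equality-free equivalent, and of Dawar, Grohe, Kreutzer and Schweikardt [4], who prove non-elementary lower bounds for other normal forms.

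In this paper we make the comparison for every finite order-sorted link signature, with sort predicates confined to the sort module. The cost of avoiding equality is either a tower of linear height or at most fourfold exponential, and the number four is optimal (Theorem 3.11). The cost cannot be read off from the problem of rewriting a sentence equivalently. Private axioms can make a shared function symbol act as a pairing function. Equality then lets a report compute with it, even if no equality-free sentence of the link can mention it.

Our upper bounds adapt the analysis of term algebras of Mal'cev [14] and the bounded-witness method of Ferrante and Rackoff [5]. The coding of long sequences by iterated pairing and the abbreviation of recursive definitions also come from [5]. Here the coding must work when pairing is injective only modulo a congruence that the report cannot name. We code numbers in graphs as in [4], and we use Håstad's lower bound for parity [10].

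Section 2 fixes the logic, the cost function and the criterion. Section 3 gives a procedure that removes equality from reports, and then the lower bounds. Section 4 concludes.

## 2 Preliminaries

We follow [13] for OSFOL and signature networks. Put $\exp_0(n)=n$ and $\exp_{l+1}(n)=2^{\exp_l(n)}$. The tower function is given by $T_0=1$ and $T_{j+1}=2^{T_j}$. Constants in $O(\cdot)$ may depend on the link signature.

### 2.1 Syntax

A *signature* $\Lambda$ has a finite sort hierarchy $(S,\preceq)$ with top $\top$ and bottom $\bot$, and finitely many predicate and function symbols. Each symbol has one declaration, which does not use $\bot$. Constants are function symbols of arity 0. The sort $[t]$ of a term is its declared sort if it is a variable, and otherwise the result sort of its head. An argument place of sort $s$ accepts the terms $t$ with $[t]\preceq s$. All terms and formulae below are well-sorted.

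Formulae are built from atoms, *true* and *false* by $\neg,\wedge,\vee,\Rightarrow$ and sorted quantifiers. Equations between terms of any sorts are allowed unless the formula is called *equality-free*. The *length* $|\phi|$ counts symbol occurrences, a variable being one symbol.

As in the hybrid model of [7] adopted in [13], sort information acts through substitutions. The sort module records the hierarchy and the declarations, and sort predicates do not occur in knowledge bases or reports. The sort atoms produced by Skolemization in [13] are valid and can be dropped.

Let $f$ and $g$ be function symbols of $\Lambda$.

1. $f$ *occurs inside* $g$ if some term $g(t_1,\dots,t_l)$ has an occurrence of $f$ in some $t_i$. This relation is transitive.
2. $f$ is *recursive* if it occurs inside itself.
3. $g$ is *branching* if some term $g(t_1,\dots,t_l)$ has occurrences of $g$ in two different arguments.
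4. $f$ is *visible* if it occurs in some equality-free atom of $\Lambda$.

We call $\Lambda$ *polyadic* if it has a predicate symbol or a visible function symbol of arity at least 2. We call $\Lambda$ **wild** if it has a branching symbol $g$ and

- $\Lambda$ is polyadic, or
- some visible recursive symbol occurs inside $g$.

Draw an arc from $f$ to each argument place that accepts the result sort of $f$, and from each argument place to its symbol. The conditions above are reachability conditions in this graph, so wildness is decidable in polynomial time.

### 2.2 Semantics

A structure interprets each sort $s\neq\bot$ as a non-empty set $A_s$, with $A_s\subseteq A_{s'}$ when $s\preceq s'$. Equality is identity. A *strict surjection* maps each sort onto the same sort, commutes with the functions, and preserves each predicate in both directions. By induction on formulae, it preserves equality-free formulae in both directions.

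Let $M$ be a structure. Take a set of new constants, called *generators*, each having a sort $s\neq\bot$ and an *image* in $A_s$. Require that every pair $(s,a)$ with $a\in A_s$ belongs to infinitely many generators. The associated *cover* $H$ of $M$ consists of the ground terms over $\Lambda$ and the generators. Its sort $s$ is $\{t:[t]\preceq s\}$, and function symbols act syntactically. Evaluation in $M$ gives every term an image, and a predicate holds of a well-sorted tuple iff it holds of the images.

**Lemma 2.1.** *Let $H$ be a cover of $M$. Then $H$ and $M$ satisfy the same equality-free sentences. The reduct of $H$ to a subsignature with the same sorts is a cover of the reduct of $M$.*

*Proof.* Evaluation is a strict surjection. For the reduct, count the terms whose head has been removed from the signature as additional generators. ∎

### 2.3 Reports on a signature network

The agents of a signature network have signatures over one sort hierarchy. The signature $\Lambda$ of a link is the intersection of the signatures at its ends. Let $A$ be the sender's knowledge base, and let $B$ be the receiver's together with the negated query. Both are finite sets of equality-free clauses.

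A *report* for $(A,B)$ is a $\Lambda$-sentence $I$ such that $A\models I$ and $B\cup\{I\}$ is unsatisfiable. Several messages count as their conjunction. Let $\mathrm{cost}_\Lambda(n)$ be the least $\ell$ with the following property: every pair $(A,B)$ with link signature $\Lambda$ that has a report of length at most $n$ has an equality-free report of length at most $\ell$.

*Remarks.* The convention on sort predicates is needed for the cost to be finite. Let $s\prec\top$, and let the link contain a constant $c$ of sort $\top$ and a predicate $P$ on $s$. With private predicates $U,V$ on $\top$, put
$$A=\{s(c),\ U(c),\ \neg U(x{:}s)\vee P(x{:}s)\},\qquad B=\{V(c),\ \neg V(x{:}s)\vee\neg P(x{:}s)\}.$$
Then $\exists x{:}s\,(x=c\wedge P(x))$ is a report. Now let $A_s=A_\top=\{0,1\}$ and $P=\{1\}$. The choice $c=1$ expands to a model of $A$, and $c=0$ to a model of $B$. Since $P(c)$ is ill-sorted, no equality-free sentence of the link distinguishes them.

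### 2.4 Circuits and arithmetic

We use two known results.

**Theorem 2.2** [10]. *There are constants $c>0$ and $N_0$ such that, for all $d\ge2$ and $N>N_0^d$, every depth-$d$ circuit of unbounded fan-in AND and OR gates over literals that computes the parity of $N$ bits has size at least $2^{cN^{1/d}}$.*

Let $\mathrm{BIT}(a,i)$ mean that bit $i$ of $a$ is 1. The next statement combines the definability of addition and multiplication from $<$ and BIT [11] with the coding of computations by bounded arithmetic formulae [9].

**Theorem 2.3** [9, 11]. *Let $R\subseteq\mathbb N^l$ be decidable in elementary time. There are a first-order formula $\xi$ and an elementary function $e$ such that, whenever $N\ge e(\bar a)$, we have $\bar a\in R$ iff $(\{0,\dots,N-1\},<,\mathrm{BIT})\models\xi(\bar a)$.*

## 3 Removing equality from OSFOL reports

We first translate a sentence $\phi$ into an equality-free sentence saying that $\phi$ holds in the covers of the given structure.

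We use vectors indexed by the function symbols of $\Lambda$, ordered componentwise, with unit vectors $e_f$. The *weight* of a position in a term is the vector counting the occurrences of each symbol strictly above that position. For $D\ge0$, let $\kappa_f(D)\ge1$ be the largest number of positions with head $f$ and weight at most $D$ in any one term. Put
$$D^0=(1,\dots,1),\qquad D^{j+1}=D^j+2\kappa(D^j).$$
A formula is *flat* if its atoms have the forms $x=y$, $x=f(\bar y)$ and $P(\bar x)$. Naming subterms by variables of the same sort puts any sentence into flat prenex form, with linear growth in length.

**Algorithm 3.1.** EQ-ELIM$(\Lambda,\phi)$

Input: A $\Lambda$-sentence $\phi$.

- Put $\phi$ into flat prenex form, with $q$ quantifiers.
- Given a tuple $\bar t$ of terms, call $t$ a *candidate* if, for each $f$, at most $\kappa_f(D^q)$ distinct subterms of $t$ with head $f$ are not subterms of $\bar t$. Let $\bar y_t$ list the variables of $t$ that are not in $\bar t$. There are finitely many candidates up to renaming of $\bar y_t$.
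- Define $\chi[\bar t]$ recursively for each $\chi(\bar x)$ obtained by deleting an initial part of the prefix.
  - If $\chi$ is quantifier-free, substitute $\bar t$ for $\bar x$. Replace each equation by *true* if its sides are the same term, and by *false* otherwise.
  - Put $(\exists x{:}s\,\chi)[\bar t]=\bigvee_t\exists\bar y_t\,\chi[\bar t,t]$ and $(\forall x{:}s\,\chi)[\bar t]=\bigwedge_t\forall\bar y_t\,\chi[\bar t,t]$, where $t$ ranges over the candidates with $[t]\preceq s$.
- Return $\phi^\circ=\phi[\,]$.

The output need not be equivalent to the input. For instance, with one sort, $\forall x\exists y\,(x=f(y))$ becomes unsatisfiable, because a new variable is a candidate for $x$.

To prove the algorithm correct, fix a cover $H$. For a tuple $\bar a$ in $H$, let $B_D(\bar a)$ be the set of subterms of the $a_i$ at positions of weight at most $D$. A *$D$-map* from $\bar a$ to $\bar b$ is an injection $\sigma:B_D(\bar a)\to H$ such that:

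1. $\sigma a_i=b_i$, and $\sigma$ preserves sorts and images;
2. for each $f$ and $u\in B_{D-e_f}(\bar a)$, the term $u$ has head $f$ iff $\sigma u$ does, and $u=f(\bar u)$ implies $\sigma u=f(\sigma\bar u)$.

By induction on positions, $\bar a$ and $\bar b$ then have the same positions of weight at most $D$, with the same weights, and $\sigma$ matches the subterms at these positions. Hence $\sigma^{-1}$ is a $D$-map from $\bar b$ to $\bar a$.

**Lemma 3.2.** *Let $\kappa=\kappa(D)$, let $\sigma$ be a $(D+2\kappa)$-map from $\bar a$ to $\bar b$, and let $c\in H$. There are $c'\in H$ and a $D$-map from $\bar ac$ to $\bar bc'$ such that, for each $f$, at most $\kappa_f$ subterms of $c'$ with head $f$ are not subterms of $\bar b$.*

*Proof.* Let $V=B_D(\bar ac)$. Call $v\in V$ *open* if it has a head $f$ and lies in $B_{D-e_f}(\bar ac)$. The arguments of an open term lie in $V$. Let $U$ be the least subset of $V$ that contains $B_D(\bar a)$ and the arguments of its open members.

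We first show that $U\subseteq B_{D+\kappa}(\bar a)$. For $u\in U$, take a shortest chain $u_0,\dots,u_l=u$ in which $u_0\in B_D(\bar a)$ and each $u_{i+1}$ is an argument of the open term $u_i$. For $i<l$ we have $u_{i+1}\notin B_D(\bar a)$, so the position that makes $u_i$ open lies in $c$. These $u_i$ are distinct, and therefore at most $\kappa_f$ of them have head $f$. This gives the inclusion.

Define $\rho$ on $V$ by induction on terms.

- On $U$, let $\rho=\sigma$.
- Send the non-open members of $V\setminus U$ to distinct generators that do not occur in $\bar b$, keeping sorts and images.
- For open $v=f(\bar v)\notin U$, let $\rho v=f(\rho\bar v)$.

Put $c'=\rho c$. Condition 1 holds by induction. Condition 2 holds outside $U$ by definition, and on $U$ because $D+\kappa\le D+2\kappa-e_f$. A subterm of $c'$ with head $f$ that is not a subterm of $\bar b$ is $\rho v$ for an open $v\in V\setminus U$ with head $f$. Since $V\setminus U\subseteq B_D(c)$, there are at most $\kappa_f$ of these.

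It remains to prove that $\rho$ is injective. For open $v=f(\bar v)\notin U$, let $\eta(v)$ be $e_f$ plus the componentwise maximum of the $\eta(v_i)$. For all other $v\in V$, let $\eta(v)=0$. Each component of $\eta(v)$ counts distinct members of $B_D(c)$ with a given head, so $\eta(v)\le\kappa$. We claim that
$$u\in B_J(\bar a),\quad J+\eta(v)\le D+2\kappa,\quad \rho v=\sigma u\qquad\text{imply}\qquad v=u.$$
Use induction on $v$. If $v\in U$, apply the injectivity of $\sigma$. If $\rho v$ is a new generator, it is not a value of $\sigma$. Otherwise $v=f(\bar v)$ is open and outside $U$. Then $u\in B_{D+2\kappa-e_f}(\bar a)$, so $u=f(\bar u)$ with $\sigma u_i=\rho v_i$ and $u_i\in B_{J+e_f}(\bar a)$. The inductive hypothesis gives $u_i=v_i$, proving the claim.

Suppose now that $\rho u=\rho v$. If one of the two terms lies in $U$, the claim with $J=D+\kappa$ gives $u=v$. If neither does, then either both are non-open and hence equal, or both are open with the same head and induction on terms applies. ∎

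**Theorem 3.3.** *For every cover $H$ of $M$, we have $H\models\phi$ iff $M\models\phi^\circ$. Consequently, let $K$ be an agent's equality-free knowledge base, and let $\phi_0,\dots,\phi_p$ be sentences in subsignatures of its signature, each translated in its own subsignature. Then*
$$K\cup\{\phi_1,\dots,\phi_p\}\models\phi_0\quad\text{implies}\quad K\cup\{\phi_1^\circ,\dots,\phi_p^\circ\}\models\phi_0^\circ.$$

*Proof.* A $D^0$-map preserves flat atoms in both directions. By Lemma 3.2 and induction, a $D^j$-map preserves flat prenex formulae with $j$ quantifiers. Apply the lemma once more, with $\sigma$ the identity. If $\chi$ has $j<q$ quantifiers, it shows that a witness or counterexample for $\chi(\bar a,x)$ can be chosen with at most $\kappa_f(D^j)\le\kappa_f(D^q)$ subterms with head $f$ that are not subterms of $\bar a$.

Let $\theta$ send the variables of $\bar t$ to distinct generators of the same sorts. We show by induction that $H\models\chi(\bar t\theta)$ iff $\chi[\bar t]$ holds in $M$ of the images of these generators. For equations this follows from the injectivity of $\theta$, and for predicates from the definition of $H$. At a quantifier, the small witness or counterexample is an instance of a candidate under an injective extension of $\theta$. Conversely, any values of $\bar y_t$ in $M$ are the images of distinct unused generators. This proves the first assertion.

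Now let $M\models K\cup\{\phi_1^\circ,\dots,\phi_p^\circ\}$, and take a cover $H$ in the agent's signature. By Lemma 2.1 and the first assertion, $H$ satisfies $K$ and $\phi_1,\dots,\phi_p$. Hence $H\models\phi_0$, and so $M\models\phi_0^\circ$. ∎

Thus all reports in a network can be translated independently, without access to the knowledge bases. In particular, $I^\circ$ is a report for $(A,B)$ whenever $I$ is.

**Lemma 3.4.** *Let $|\phi|\le n$.*

1. *$|\phi^\circ|\le T_{O(n)}$.*
2. *If $\Lambda$ has no branching symbol, then $|\phi^\circ|\le\exp_2(n^{O(1)})$.*
3. *If $\Lambda$ is not wild, then $\phi^\circ$ is equivalent to an equality-free sentence of length at most $\exp_4(n^{O(1)})$.*

*Proof.* Let $k\ge1$ bound the arities, let $m$ be the number of function symbols, and put $L=1+(k+1)\sum_f\kappa_f(D^q)$. A candidate has at most $L$ new subterms, including variables. Every tuple in the recursion therefore has at most $qL$ distinct subterms. A candidate is determined by listing its new subterms, each as a variable or as a symbol with pointers to its arguments. So the number of candidates and their lengths are at most $2^{(nL)^{O(1)}}$. The recursion has depth $q=O(n)$, whence
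$$|\phi^\circ|\le2^{(nL)^{O(1)}}.\tag{1}$$
Since $\kappa_f(D)\le(k+1)^{\sum_gD_g}$, part 1 follows.

Call $f$ *tame* if it occurs inside no branching symbol. Then neither $f$ nor any symbol inside which it occurs is branching, and all these symbols are tame. Put two symbols in the same *class* if they are equal or each occurs inside the other. A non-branching symbol has at most one argument place that accepts a term whose head is in its own class.

For tame $f$, let $\Delta_f(D)$ be the sum of the $D_g$ over the symbols $g$ outside the class of $f$ such that $f$ occurs inside $g$. In a fixed term, consider the path to a position with head $f$ and weight at most $D$. It never returns to a class that it has left, and it has no choice of direction while it stays in a class. The position is therefore determined by the length of the stay in each earlier class, the argument place through which that class is left, and the number of occurrences of $f$ passed in the last class. Hence
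$$\kappa_f(D)\le(D_f+1)(1+k\Delta_f(D))^m.$$
It follows that
$$\log(D_f^{j+1}+1)\le\log(D_f^j+1)+\log3+m\log(1+k\Delta_f(D^j)).$$
By induction on classes, starting with the outermost, $\log(D_f^j+1)$ is polynomially bounded in $j$. So $\kappa_f(D^q)\le2^{n^{O(1)}}$ for tame $f$. If there is no branching symbol, all symbols are tame, and (1) gives part 2.

For part 3 we may now assume that $\Lambda$ has a branching symbol. Then $\Lambda$ is not polyadic, and every visible recursive symbol is tame. The argument of an atom of $\phi^\circ$, if it has one, is a word of unary symbols applied to a variable or constant. A non-recursive symbol occurs in this word at most once, and a recursive symbol $f$ at most $q\kappa_f(D^q)$ times. The words thus have length at most $2^{n^{O(1)}}$. So there are $p\le\exp_2(n^{O(1)})$ atoms, up to the name of the variable.

By induction on formulae, the truth of an equality-free sentence built from these atoms is determined by two things: the truth values of the ground atoms, and, for each sort $s$, the set of vectors of truth values that elements of $A_s$ give to the atoms in $x{:}s$. There are at most $2^{p+|S|2^p}$ possibilities. Each has an equality-free description of length at most $\exp_3(n^{O(1)})$. The sentence $\phi^\circ$ is equivalent to a disjunction of such descriptions. ∎

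We turn to the lower bounds. Until Theorem 3.11, $\Lambda$ has a branching symbol $g$, with result sort $r$. Let $\bar z$ contain one variable $z_s$ for each sort $s\neq\bot$. These variables are parameters and are usually not displayed.

Take a term witnessing that $g$ is branching. In two different arguments, replace one subterm with head $g$ by $x{:}r$ and by $y{:}r$, respectively. Replace the other variables by parameters. Write $\langle x,y\rangle$ for the resulting term of sort $r$, and put $\mathbf0=z_r$ and $\mathbf1=\langle\mathbf0,\mathbf0\rangle$.

For a new binary predicate $\approx$ on $\top$, let $\mathrm{Fr}(\approx)$ be the equality-free clauses stating that:

- $\approx$ is an equivalence relation respected by every predicate of $\Lambda$;
- $f(\bar x)\approx f(\bar y)$ iff $x_i\approx y_i$ for all $i$, for every function symbol $f$ of $\Lambda$;
- $x\not\approx\langle x,x\rangle$.

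A $\Lambda$-structure is *weakly free* if it expands to a model of $\mathrm{Fr}(\approx)$. Every cover is weakly free, with $\approx$ the identity.

**Lemma 3.5.** *Let $\phi$ and $\psi$ be $\Lambda$-sentences that agree on all weakly free structures, with $\psi$ equality-free. There is a pair $(A,B)$ of size polynomial in $|\phi|$, with link signature $\Lambda$, for which $\phi$ is a report and every equality-free report is logically equivalent to $\psi$.*

*Proof.* Let $\phi^\approx$ be $\phi$ with $\approx$ in place of $=$. If $N\models\mathrm{Fr}(\approx)$, form $N/{\approx}$, interpreting $s$ by the classes that meet $A_s$. This structure is weakly free, and the quotient map is a strict surjection. Therefore
$$N\models\phi^\approx\iff N/{\approx}\models\phi\iff N/{\approx}\models\psi\iff N\models\psi\iff N\models\phi.$$
Let $A$ consist of $\mathrm{Fr}(\approx)$ and a definitional clause form of $\phi^\approx$. Let $B$ consist of $\mathrm{Fr}(\approx')$ and a definitional clause form of $\neg\phi^{\approx'}$. Choose all new symbols of $A$ different from those of $B$. The equivalences show that $\phi$ is a report.

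Let $I$ be an equality-free report and $M$ any $\Lambda$-structure. If $M\models\psi$, a cover of $M$ expands to a model of $A$, so $M\models I$ by Lemma 2.1. If $M\models\neg\psi$, a cover expands to a model of $B$, so $M\models\neg I$. ∎

The next lemma is a form of the abbreviation technique of [5].

**Lemma 3.6.** *Let $R_j=(R_j^1,\dots,R_j^p)$ be tuples of formulae in variables $\bar x$ and the parameters. Suppose that $R_{j+1}$ arises by substituting $R_j$ into a tuple of formulae independent of $j$. Then each $R_j^l$ is equivalent, in weakly free structures, to a formula of length $O(j+|R_0|)$.*

*Proof.* We have $\mathbf0\ne\mathbf1$. Let $\Theta_j(\bar x,\bar b)$ say that each $b_l$ is $\mathbf1$ if $R_j^l(\bar x)$ holds and $\mathbf0$ otherwise. Write $\Theta_{j+1}$ as a fixed prenex formula $Q\bar y\,\mu$, treating the $R_j^l$ as predicates. Let $\bar t_1,\dots,\bar t_h$ be the tuples to which they are applied. Obtain $\mu'$ by replacing $R_j^l(\bar t_i)$ with $b_{i,l}=\mathbf1$. Then $\Theta_{j+1}$ is equivalent to
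$$Q\bar y\,\exists\bar b_1\cdots\exists\bar b_h\Big(\mu'\wedge\forall\bar x'\forall\bar b'\Big(\bigvee_i(\bar x'=\bar t_i\wedge\bar b'=\bar b_i)\Rightarrow\Theta_j(\bar x',\bar b')\Big)\Big).$$
This formula contains one copy of $\Theta_j$, so each step adds constant length. Finally, $R_j^l$ is equivalent to $\exists\bar b\,(\Theta_j\wedge b_l=\mathbf1)$. ∎

We now define formulae $\beta_j(w,a,x)$ and $a<_jb$, with all variables of sort $r$. The first is read as "entry $a$ of the sequence $w$ is $x$". Let $\mathrm{first}_j$, $\mathrm{last}_j$ and $\mathrm{succ}_j$ be the usual definitions of minimal element, maximal element and immediate successor from $<_j$, written without equality.

Let $\beta_0(w,a,x)$ be $w=x$, and let $a<_0b$ be *false*. Define $a<_{j+1}b$ as
$$\exists i\,\big(\neg\beta_j(a,i,\mathbf1)\wedge\beta_j(b,i,\mathbf1)\wedge\forall k\,((i<_jk\wedge\beta_j(a,k,\mathbf1))\Rightarrow\beta_j(b,k,\mathbf1))\big),$$
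and define $\beta_{j+1}(w,a,x)$ as
$$\begin{aligned}\exists c\,\forall i\,\exists u,v,v'\,\big[\ &\beta_j(c,i,u)\wedge\forall k\,(\mathrm{succ}_j(i,k)\Rightarrow\beta_j(c,k,v))\\ &\wedge(\mathrm{first}_j(i)\Rightarrow u=w)\wedge(\mathrm{last}_j(i)\Rightarrow v=x)\\ &\wedge(\neg\beta_j(a,i,\mathbf1)\Rightarrow u=\langle v,v'\rangle)\wedge(\beta_j(a,i,\mathbf1)\Rightarrow u=\langle v',v\rangle)\ \big].\end{aligned}$$
Thus $c$ records a descent from $w$ to $x$, directed by the bits of $a$.

**Lemma 3.7.** *Fix a model of $\mathrm{Fr}(\approx)$ and any values of the parameters. For each $j$ there is a map $a\mapsto\|a\|_j$ from $A_r$ onto $\{0,\dots,T_j-1\}$ with the following properties.*

1. *$a<_jb$ iff $\|a\|_j<\|b\|_j$. The truth of $\beta_j(w,a,x)$ depends on $a$ only through $m=\|a\|_j$, and we write $\beta_j(w,m,x)$.*
2. *For all $x_0,\dots,x_{T_j-1}\in A_r$, some $w$ satisfies $\beta_j(w,m,x_m)$ for every $m<T_j$.*
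3. *If $w\approx w'$, $\beta_j(w,m,x)$ and $\beta_j(w',m,x')$, then $x\approx x'$.*

*Moreover, for $m<T_j$, bit $m$ of $\|a\|_{j+1}$ is 1 iff $\beta_j(a,m,\mathbf1)$.*

*Proof.* For $j=0$, put $\|a\|_0=0$. Assume the three properties for $j$, and define $\|a\|_{j+1}$ by the last assertion. Apply property 2 to sequences of $\mathbf0$ and $\mathbf1$. Since $\mathbf0\not\approx\mathbf1$, property 3 shows that the resulting elements have exactly the prescribed bits. So the new map is onto. Property 1 for $j+1$ follows from the definitions.

For property 2, define $w_\tau$ for binary words $\tau$ of length at most $T_j$. If $\tau$ has length $T_j$ and lists the bits of $m$, least significant first, put $w_\tau=x_m$. For shorter $\tau$, put $w_\tau=\langle w_{\tau0},w_{\tau1}\rangle$. Let $w$ be the element at the empty word. Given $m$, let $u_i$ be the element at its first $i$ bits. Choose $c$ for $u_0,\dots,u_{T_j-1}$ by the inductive hypothesis. At an index of value $i$, take $u=u_i$ and $v=u_{i+1}$, and let $v'$ be the element at the sibling word. These choices verify $\beta_{j+1}(w,m,x_m)$.

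For property 3, choose one index of each value $i<T_j$. Let $u_i,v_i$ be the corresponding witnesses for $\beta_{j+1}(w,m,x)$, and let $\tilde u_i,\tilde v_i$ be those for $\beta_{j+1}(w',m,x')$. The inductive hypothesis gives $v_i\approx u_{i+1}$ and $\tilde v_i\approx\tilde u_{i+1}$ when $i+1<T_j$. We have $u_0=w\approx w'=\tilde u_0$. Also, $u_i\approx\tilde u_i$ implies $v_i\approx\tilde v_i$, because both descents take the same direction and pairing is injective modulo $\approx$. Induction on $i$ yields $x\approx x'$. ∎

**Lemma 3.8.** *Let $\Lambda$ be polyadic. For large $n$ there are sentences $\phi_n,\psi_n$ as in Lemma 3.5 such that $|\phi_n|=O(n)$ and every equality-free equivalent of $\psi_n$ has length greater than $T_{n-2}$.*

*Proof.* We first find an atom $\alpha(x,y)$, possibly with parameters, that can represent any finite partial order $(U,\le)$ with two distinguished elements $u_0\ne u_1$. Interpret every sort other than $\bot$ as $U$.

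If a predicate $P$ has arity at least 2, take $\alpha=P(x,y,\dots)$ and let $P(\bar x)$ mean $x_2\le x_1$. Otherwise take a visible $h$ of arity at least 2, and an atom $P(t)$ in which $h$ occurs at the least possible depth. The symbols above this occurrence are distinct from each other and from $h$, since otherwise the path could be shortened. Obtain $\alpha$ by putting $h(x,y,\dots)$ at that occurrence and replacing all other variables by parameters. Interpret the symbols above it as projections along the path. Let $h(\bar x)$ be $u_1$ if $x_2\le x_1$ and $u_0$ otherwise, and let $P=\{u_1\}$.

In both cases let the remaining functions be constantly $u_0$ and the remaining predicates false. Then $\alpha(x,y)$ means $y\le x$, whatever the parameters. Moreover, every subset of $U$ containing $u_0,u_1$ is a substructure.

Let $s$ be the sort of $x$. In any structure, $\forall y\,(\alpha(x,y)\Rightarrow\alpha(x',y))$ defines a preorder on $A_s$. Let $E(x,x')$ say, without equality, that $x$ is strictly below $x'$ with nothing strictly between them. Define $\nu_0(x)=0$, and let $\nu_{j+1}(x)<T_{j+1}$ have bit $m$ equal to 1 iff some $x'$ satisfies $E(x',x)$ and $\nu_j(x')=m$. Each condition $\nu_j(x)=m$ has an equality-free definition. Hence there is an equality-free sentence $\psi_n$ saying that, for some $\bar z$, the function $\nu_n$ takes an even number of values.

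To construct $\phi_n$, let $V_0(x,a)$ be *true*, and let $V_{j+1}(x,a)$ be
$$\forall i{:}r\,\big(\beta_j(a,i,\mathbf1)\Leftrightarrow\exists x'{:}s\,(E(x',x)\wedge V_j(x',i))\big).$$
In a weakly free structure, $V_j(x,a)$ means $\nu_j(x)=\|a\|_j$. Write $W(i)$ for $\exists x\,V_n(x,i)$, write $C(i)$ for $\beta_n(c,i,\mathbf1)$, and let $\oplus$ be exclusive or. Let $\phi_n$ be
$$\begin{aligned}\exists\bar z\,\exists c\,\forall i,k\,\big[\ &(\mathrm{first}_n(i)\Rightarrow(C(i)\Leftrightarrow W(i)))\wedge(\mathrm{last}_n(i)\Rightarrow\neg C(i))\\ &\wedge(\mathrm{succ}_n(i,k)\Rightarrow(C(k)\Leftrightarrow(C(i)\oplus W(k))))\ \big].\end{aligned}$$
By Lemma 3.7, $C$ ranges over all bit strings of length $T_n$. The formula says that $C$ lists the parities of the initial segments of $W$ and ends in 0. So $\phi_n$ agrees with $\psi_n$ on weakly free structures. Lemma 3.6, applied to $(\beta_j,<_j,V_j)$, reduces its length to $O(n)$.

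For the lower bound, let $U$ consist of the pairs $(j,m)$ with $j<n$ and $m<T_j$, and the pairs $(n,m)$ with $T_{n-1}\le m<T_n$. Give it the partial order generated by $(j,i)<(j+1,m)$ whenever bit $i$ of $m$ is 1. Represent this order as above, with $u_0,u_1$ below the top layer.

For $X\subseteq\{T_{n-1},\dots,T_n-1\}$, let $M_X$ be the substructure obtained by deleting the $(n,m)$ with $m\notin X$. In $M_X$, the relation $E$ consists of the remaining generating pairs, so $\nu_n(j,m)=m$ by induction on the layers. Since $T_{n-1}$ is even, $M_X\models\psi_n$ iff $|X|$ is even.

Suppose that $\psi_n$ has an equality-free equivalent of length $\ell$. Expand its quantifiers into conjunctions and disjunctions over $U$, guarding each top element by the input bit "$m\in X$". Every instantiated atom has a truth value independent of $X$. We obtain a circuit of depth $O(\ell)$ and size $T_n^{O(\ell)}$ for the parity of at least $T_n/2$ bits. If $\ell\le T_{n-2}=\log\log T_n$, the logarithm of its size is $O((\log T_n)^2)$. By Theorem 2.2 this logarithm is at least $2^{\Omega(\log T_n/\log\log T_n)}$, a contradiction for large $n$. ∎

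**Lemma 3.9.** *Suppose that $\Lambda$ is not polyadic and that a visible recursive symbol $f$ occurs inside $g$. There are sentences $\phi_n,\psi_n$ as in Lemma 3.5 such that $|\phi_n|=O(n)$ and every equality-free equivalent of $\psi_n$ has length at least $T_n$.*

*Proof.* Let $s$ be the result sort of $f$. The hypotheses give three expressions, each containing $x{:}s$ once: a term $F(x)$ with head $f$, an atom $P(G(x))$, and a term $\iota(x)$ with head $g$, possibly with parameters. Every symbol of $F$ and $G$ is visible and hence unary. For $n\ge1$, put $N=T_n-1$ and $\psi_n=\forall x\,P(G(F^N(x)))$.

Let $\delta(x,y)$ be
$$\begin{aligned}\exists c\,\forall i\,\exists u{:}s\,\big[\ &\beta_n(c,i,\iota(u))\wedge\forall k\,(\mathrm{succ}_n(i,k)\Rightarrow\beta_n(c,k,\iota(F(u))))\\ &\wedge(\mathrm{first}_n(i)\Rightarrow u=x)\wedge(\mathrm{last}_n(i)\Rightarrow u=y)\ \big].\end{aligned}$$
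In a model of $\mathrm{Fr}(\approx)$, Lemma 3.7(2) gives $\delta(x,F^N(x))$. Conversely, let $u_0,\dots,u_N$ be witnesses for $\delta(x,y)$. Lemma 3.7(3) gives $\iota(F(u_m))\approx\iota(u_{m+1})$. Thus $F(u_m)\approx u_{m+1}$, and so $y\approx F^N(x)$. Hence
$$\phi_n=\exists\bar z\,\forall x\forall y\,(\delta(x,y)\Rightarrow P(G(y)))$$
agrees with $\psi_n$ on weakly free structures. It has length $O(n)$ after Lemma 3.6 is applied.

Let $d\ge N$ be the length of the word $GF^N$. For $b\in\{0,1\}$, define $M_b$ by interpreting every sort other than $\bot$ as $\{0,1\}^d$. Each unary function deletes the first bit and appends $b$, and $P$ tests whether the first bit is 1. Other predicates are false, and other functions are constantly the zero word. Then $M_1\models\psi_n$ and $M_0\not\models\psi_n$. Under any one assignment, the two structures agree on every equality-free atom with fewer than $d$ occurrences of unary function symbols. An equality-free sentence distinguishing them therefore has length greater than $d$. ∎

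*Remarks.* In Lemma 3.9 the sender may simply hold $\mathrm{Fr}(\approx)\cup\{\psi_n\}$, if the size of its knowledge base is not an issue. It then has no private function symbols. So the gap persists when nothing needs to be un-Skolemized and the assumption of [13] on Skolem terms is vacuous.

**Lemma 3.10.** *Let $\Lambda$ have incomparable sorts $s,r$, a predicate $P$ on $s$, functions $f_0,f_1:s\to s$ and $g:r\times r\to r$, and no other symbols. For large $n$ there are sentences $\phi_n,\psi_n$ as in Lemma 3.5 such that $|\phi_n|=O(n)$ and every equality-free equivalent of $\psi_n$ has length greater than $\exp_4(n-1)$.*

*Proof.* For $w<\exp_2(n)$, let $w(x)$ result from applying $f_{w_0},\dots,f_{w_{2^n-1}}$ to $x$ in turn, where the $w_i$ are the bits of $w$. The *type* of $x\in A_s$ is the number below $\exp_3(n)$ whose bit $w$ is 1 iff $P(w(x))$. The *spectrum* of a structure is the number below $e=\exp_4(n)$ whose bit $\tau$ is 1 iff type $\tau$ is realized.

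Every odd $Y<e$ is the spectrum of a finite structure $M_Y$. For each type required by $Y$, take a full binary tree of depth $2^n$, let $f_0,f_1$ lead to the children, and mark its leaves by $P$ according to the type. Send all leaves to an unmarked sink fixed by both functions. Elements other than the roots have type 0. Let $A_r$ be a singleton.

There are $2^{e/2}$ sets of odd numbers below $e$. Up to renaming of variables, there are only $2^{O(\sqrt e\log e)}$ sentences of length at most $\sqrt e$. For large $n$, let $Z_n$ be the lexicographically first such set that differs from $\{Y:M_Y\models\chi\}$ for every such sentence $\chi$. Exhaustive search decides "$Y\in Z_n$" in elementary time. Let $\psi_n$ be an equality-free sentence saying that the spectrum lies in $Z_n$. Every equivalent sentence has length greater than $\sqrt e\ge\exp_4(n-1)$.

We now express $\psi_n$ briefly in weakly free structures. Let $\mathrm{same}_0(a,b)$ be $\neg\beta_0(a,b,\mathbf1)$, and let $\mathrm{same}_{j+1}(a,b)$ be
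$$\forall i\,\big(\beta_{j+1}(a,i,\mathbf1)\Leftrightarrow\exists i'\,(\mathrm{same}_j(i,i')\wedge\beta_j(b,i',\mathbf1))\big).$$
By induction, $\mathrm{same}_j(a,b)$ means $\|a\|_{j+1}=\|b\|_j$. Hence $\mathrm{BIT}(\|a\|_n,\|i\|_n)$ is expressed by
$$\exists i'\,(\mathrm{same}_{n-1}(i,i')\wedge\beta_{n-1}(a,i',\mathbf1)).$$
By Lemma 3.6, each fixed formula about $(\{0,\dots,T_n-1\},<,\mathrm{BIT})$ therefore has a translation of length $O(n)$. In it, an element $a$ stands for $\|a\|_n$, and equality of numbers is defined from $<_n$.

The number $n$ is defined in length $O(n)$ by quantifying $i_0,\dots,i_{n-1}$ existentially in
$$\mathrm{first}_n(i_0)\wedge\forall u\forall v\Big(\bigvee_{l<n}(u=i_l\wedge v=i_{l+1})\Rightarrow\mathrm{succ}_n(u,v)\Big).$$
Since $T_n$ eventually exceeds every elementary function of $n$, Theorem 2.3 supplies formulae for "$Y\in Z_n$" and "$u=\exp_l(n)$", $l\le4$, that are correct on all arguments up to $e$. Taking least solutions defines the numbers $\exp_l(n)$.

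Let $p_0(w,i,x,k,y)$ say that $k=i+1$ and $y=f_{w_i}(x)$. Let $p_{j+1}(w,i,x,k,y)$ be
$$\exists l\,\exists u\,(p_j(w,i,x,l,u)\wedge p_j(w,l,u,k,y)).$$
Then $\exists k\,p_n(w,0,x,k,y)$ means $y=w(x)$, and Lemma 3.6 gives it length $O(n)$.

Finally, let $\phi_n$ say that there are $\bar z$ and $Y<e$ with $Y\in Z_n$ such that, for every $\tau<\exp_3(n)$,
$$\mathrm{BIT}(Y,\tau)\iff\exists x{:}s\ \forall w<\exp_2(n)\ \big(\mathrm{BIT}(\tau,w)\Leftrightarrow P(w(x))\big).$$
This sentence uses a fixed number of formulae of length $O(n)$ and agrees with $\psi_n$ on weakly free structures. ∎

We can now state the main result.

**Theorem 3.11.** *Let $\Lambda$ be a finite order-sorted link signature, with knowledge bases and reports as in Section 2.*

1. *If $\Lambda$ is wild, there are $\varepsilon>0$ and an integer $C$ such that $T_{\lfloor\varepsilon n\rfloor}\le\mathrm{cost}_\Lambda(n)\le T_{Cn}$ for all large $n$. The lower bound is witnessed by knowledge bases of size polynomial in $n$.*
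2. *If $\Lambda$ is not wild, then $\mathrm{cost}_\Lambda(n)\le\exp_4(n^{O(1)})$. If it has no branching symbol, then $\mathrm{cost}_\Lambda(n)\le\exp_2(n^{O(1)})$.*
3. *For some $\Lambda$ that is not wild and some $\varepsilon>0$, we have $\mathrm{cost}_\Lambda(n)\ge\exp_4(\lfloor\varepsilon n\rfloor)$ for all large $n$.*

*Proof.* The upper bounds follow from Theorem 3.3 and Lemma 3.4. A wild signature satisfies the hypothesis of Lemma 3.8 or of Lemma 3.9. Since $\mathrm{cost}_\Lambda$ is non-decreasing, Lemma 3.5 gives the lower bound in part 1. The signature of Lemma 3.10 is not polyadic, and its visible symbols $f_0,f_1$ do not occur inside its only branching symbol. It is therefore not wild, and Lemmas 3.5 and 3.10 give part 3. ∎

*Remarks.* A one-sorted signature is wild iff it has a function symbol of arity at least 2 and a predicate symbol of positive arity. So part 1 applies to ordinary Craig interpolants over every such signature.

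With several sorts, the cost for reports can be a tower when the cost of equivalent rewriting is linear. Let $\Lambda$ consist of a predicate $P$ on $s\times s$ and a function $g:r\times r\to r$, where $s$ and $r$ are incomparable. This signature is wild. Given a sentence $\phi$, form $\phi'$ by giving all variables sort $s$, repeatedly replacing $g(t,t')$ by $t$, and replacing $x=y$ by
$$\forall u\,\big((P(x,u)\Leftrightarrow P(y,u))\wedge(P(u,x)\Leftrightarrow P(u,y))\big).$$
For a structure $M$, let $M'$ interpret every sort other than $\bot$ as the quotient of $A_s$ by this relation, with the induced $P$ and with $g$ the first projection. Then $M\models\phi'$ iff $M'\models\phi$. Also, $M$ and $M'$ satisfy the same equality-free sentences, since the atoms of those sentences involve only $P$ and variables of sort $s$. Hence, if $\phi$ has any equality-free equivalent, $\phi'$ is one, and $|\phi'|=O(|\phi|)$.

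## 4 Concluding remarks

For equality-free knowledge bases over a common sort hierarchy, with sort predicates confined to the sort module, equality can be removed from all reports of a network, one report at a time. We determined the finite link signatures on which this has non-elementary cost. On these links no refinement of resolution or un-Skolemization that keeps reports equality-free can always stay within an elementary function of the shortest report. On all other links four exponentials suffice, and some links need four.

The results concern the length of reports and entailment over arbitrary structures. They do not bound the work needed to find a short report, and we do not claim that McCune's procedure finds one. We also have not determined the exact growth rate for each signature that is not wild.
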